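# UNAVOIDABLE BIAS OF BAYES PROCEDURES IN SOME NONPARAMETRIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

We ask what it costs for a prior to give positive probability to the smoothness class in which the unknown function is assumed to lie. The prior is otherwise arbitrary.

In the white noise model, every prior that charges the Sobolev space of order $q$ has a posterior displaced by order $n^{-(q+s)/(2q+1)}$ for some linear functional whose representer has smoothness $s$. For $s<1/2$ the Bayes estimators therefore have zero efficiency. We construct a prior on that space which attains this bound for all $s\le1/2$, attains the minimax rate for the whole function, and satisfies the Bernstein–von Mises theorem at $s=1/2$.

The same obstruction affects the mean response with missing data and the average treatment effect. Suppose the prior on the outcome regression charges a Hölder class $C^\beta[0,1]^d$ and is independent of the propensity score, whose smoothness is $\alpha<\beta$. Then the maximal bias is at least of order $n^{-(\alpha+\beta)/(2\beta+d)}$. However large $\beta$ is, no such prior gives mean squared error $O(1/n)$ when $\alpha<d/2$.

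*AMS subject classifications.* Primary 62G20; secondary 62C10, 62F15.

*Key words and phrases.* White noise, Bayes, minimax, linear functionals, missing data, double robustness.

**1. Introduction.** This paper concerns the conflict between placing a prior on a nonparametric parameter space and obtaining efficient Bayes estimators over that space. Zhao (2000) found such a conflict for Gaussian priors: none that is supported on a Sobolev space $E_q$ attains the minimax rate over its balls. Li and Zhao (2002) proved the analogous result for estimation at a point. Under integrated squared error, Zhao removed the conflict by mixing Gaussian priors. This suggests that the difficulty comes from conjugacy.

We show that for functionals it affects every prior. If $\pi(E_q)>0$ and $s<1/2$, some functional with representer in $E_s$ is estimated at a rate that is worse than $n^{-1/2}$ by a power of $n$ (Theorem 3.1 and Corollary 3.1). If $\pi$ charges every ball of $E_q$, the failure occurs at a generic fixed parameter and functional (Theorem 3.2). By contrast, when $q>1/2$, a suitable prior with $\pi(E_q)=0$ is efficient for all bounded linear functionals.

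We next show that the exponent and the threshold $1/2$ are exact. One explicit compound prior on $E_q$ attains the bound for every $s\le1/2$ (Theorem 4.1).

Finally we treat sampling models in which a single functional is of interest. With an unknown or ignored propensity score, a prior must accommodate many least favorable directions at once. Theorem 5.1 shows that no prior charging $C^\beta$ can do so when $\alpha<\min(\beta,d/2)$. In this sense these Bayes estimators are never doubly robust.

Ritov, Bickel, Gamst and Kleijn [(2014), Section 4.1] is the closest earlier work in white noise. They show that a prior confined to a hyperrectangle fails to estimate some bounded linear functional at rate $n^{-1/2}$. Their argument uses the hard constraint on the coordinates. We need only positive mass, so the rest of the prior may be arbitrarily diffuse, and we find the exact rate for each $s\le 1/2$. Bickel and Ritov (2003) give a related impossibility result for estimators that attain the minimax rate for the whole function. We assume no rate of convergence.

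Knapik, van der Vaart and van Zanten (2011) compute the bias of linear functionals under Gaussian priors. Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) exhibit bias for particular hierarchical priors. Castillo and Nickl (2013) prove Bernstein–von Mises theorems that cover representers logarithmically smoother than $E_{1/2}$.

Robins and Ritov (1997) show that, without smoothness, no estimator that ignores the propensity score is uniformly consistent. Our lower bound holds in smooth models, where good estimators of that kind exist. Indeed Robins et al. (2017) obtain the rate $n^{-1/2}$ when $\alpha+\beta\ge d/2$.

Ray and van der Vaart (2020) obtain efficiency from independent Gaussian priors when $\alpha$ and $\beta$ both exceed $d/2$. They weaken the condition on $\alpha$ by putting an estimated propensity score into the prior; see also Breunig, Liu and Yu (2025). They ask whether Bayesian modelling can supply the bias corrections needed at low smoothness. For independent priors that charge the model, and in terms of mean squared error, our answer is negative.

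Section 2 contains preliminaries. Sections 3 and 4 give the lower and upper bounds in white noise, and Section 5 treats the sampling models. Two auxiliary lemmas are proved in the Appendix.

**2. White noise model.** We observe
$$Y_i=\theta_i+n^{-1/2}z_i,\qquad z_i\overset{iid}{\sim}N(0,1),\quad i=1,2,\dots,$$
where $\theta\in\ell_2$. The law of $Y$ is $P_\theta$. Put
$$\|\theta\|_q^2=\sum i^{2q}\theta_i^2,\qquad E_q=\{\|\theta\|_q<\infty\},\qquad E_q(B)=\{\|\theta\|_q\le B\},$$
and $\|\cdot\|=\|\cdot\|_0$. Throughout, $q>0$ and $s\ge0$. For $h\in\ell_2$, the estimator $\langle h,Y\rangle=\sum h_iY_i$ of $\langle h,\theta\rangle$ has constant risk $\|h\|^2/n$.

A prior $\pi$ is any Borel probability measure on $\ell_2$. Its marginal $\bar P=\int P_\theta\,\pi(d\theta)$ is equivalent to every $P_\theta$. Let $D(\theta)=\mathrm{KL}(P_\theta,\bar P)$. Jensen's inequality gives the familiar bound [see Barron (1998)]
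$$D(\theta)\le-\log\pi(V)+\frac n2\sup_{\vartheta\in V}\|\vartheta-\theta\|^2 \tag{2.1}$$
for every Borel set $V$. In particular $D$ is bounded on bounded sets.

Write $\mathbb P_\theta$ and $\mathbb E_\theta$ for the scheme in which $Y\sim P_\theta$ and then $\theta'$ is drawn from the posterior. Write $Q$ for the scheme in which $\theta'\sim\pi$ and then $Y\sim P_{\theta'}$. The conditional law of $\theta'$ given $Y$ is the same in both, so $\mathrm{KL}(\mathbb P_\theta,Q)=D(\theta)$. The Donsker–Varadhan inequality gives
$$\mathbb E_\theta\Phi\le D(\theta)+\log E_Qe^{\Phi} \tag{2.2}$$
for every $\Phi(Y,\theta')$ whose negative part is $\mathbb P_\theta$-integrable.

Taking $\Phi=n\langle h,Y-\theta'\rangle^2/(4\|h\|^2)$, for which $E_Qe^\Phi=\sqrt2$, yields
$$\mathbb E_\theta\langle h,\theta'-\theta\rangle^2\le(8D(\theta)+10)\|h\|^2/n. \tag{2.3}$$
Thus the Bayes estimator $T_h=E(\langle h,\theta'\rangle\mid Y)$ always exists, is linear in $h$, and is continuous in $h$ in mean square. Its risk is
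$$R(h,\theta)=E_\theta(T_h-\langle h,\theta\rangle)^2 .$$

The following known fact concerns a prior of the type used by Wahba (1978); compare Knapik, van der Vaart and van Zanten (2011). This prior has $\pi(E_q)=0$.

PROPOSITION 2.1. *Let $q>1/2$ and $\pi=\prod N(0,i^{-2q})$. For every $h\in\ell_2$ and $B<\infty$, $nR(h,\theta)\to\|h\|^2$ uniformly on $E_q(B)$.*

PROOF. Let $a_i=(1+ni^{-2q})^{-1}$. The variance is $n^{-1}\sum(1-a_i)^2h_i^2$, and the squared bias is at most $B^2\sum a_i^2i^{-2q}h_i^2$. For each $i$, $na_i^2i^{-2q}$ is at most $1/4$ and tends to zero. Apply dominated convergence. □

**3. Bias of Bayes estimators.** Let
$$r_n=n^{-(q+s)/(2q+1)} .$$
Note that $\sqrt n\,r_n\to\infty$ exactly when $s<1/2$. We first show that, near a point of sufficient prior mass, the posterior ignores a weak signal spread over many coordinates.

LEMMA 3.1. *Let $0<\lambda\le1$ and let $k\ge1/\lambda$ be an integer. Suppose*
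$$\pi\{\vartheta:\|\vartheta-\theta_0\|^2\le\lambda k/(2n)\}\ge e^{-\lambda k/2}. \tag{3.1}$$
*Let $\xi$ have independent fair signs in its first $k$ coordinates and zeros elsewhere, and let the true parameter be $\theta=\theta_0+(\lambda/n)^{1/2}\xi$. Then*
$$E_\xi\,\mathbb E_\theta|\langle\xi,\theta'-\theta_0\rangle|\le6\lambda^{1/4}\,k(\lambda/n)^{1/2}.$$

PROOF. By (2.1), $D(\theta)\le2\lambda k$ for every $\xi$. Let $u$ and $y$ consist of the first $k$ coordinates of $\sqrt n(\theta'-\theta_0)$ and $\sqrt n(Y-\theta_0)$. Under $Q$, $y$ is $N(u,I_k)$ given $\theta'$. Hence $E_Qe^\Phi=1$ for
$$\Phi=\frac{\gamma\|u\|^2}{1+2\gamma}+\frac k2\log(1+2\gamma)-\gamma\|y\|^2,\qquad\gamma>0 .$$
We have $\mathbb E_\theta\|y\|^2=k(1+\lambda)$ and $\log(1+2\gamma)\ge2\gamma-2\gamma^2$. With $\gamma=\sqrt\lambda$, (2.2) gives
$$\mathbb E_\theta\|u\|^2\le(1+2\gamma)(2\lambda/\gamma+\lambda+\gamma)k\le12\sqrt\lambda\,k .$$

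The draw $\theta'$ is conditionally independent of $\xi$ given $Y$. So, given $(Y,\theta')$, the signs are independent with means $\tanh(\sqrt\lambda\,y_i)$. Therefore
$$E(\langle\xi,u\rangle^2\mid Y,\theta')\le\|u\|^2(\lambda\|y\|^2+1).$$
By the Cauchy–Schwarz inequality,
$$E|\langle\xi,u\rangle|\le(12\sqrt\lambda\,k)^{1/2}(2\lambda k+1)^{1/2}\le6\lambda^{3/4}k .\qquad\square$$

THEOREM 3.1. *Let $U$ be an open subset of $E_q$ with $\pi(U)>0$, and let $0<\eta<1$. There is a $c>0$ such that, for every large $n$, there are $\theta_n\in U$, $h_n\in E_s(1)$ and $\Delta_n\ge cr_n$ with*
$$\mathbb E_{\theta_n}\big|\langle h_n,\theta'-\theta_n\rangle+\Delta_n\big|\le\eta\Delta_n. \tag{3.2}$$

PROOF. Since $E_q$ is separable, $U$ contains a point $\theta^*$ all of whose $E_q$-neighborhoods have positive mass. Choose $\varrho>0$ with $\theta^*+E_q(2\varrho)\subset U$. Put
$$\lambda=(\eta/6)^4,\qquad k=\lfloor(\varrho^2n)^{1/(2q+1)}\rfloor,\qquad\varepsilon^2=\lambda k/(2n),$$
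so that $\varepsilon^{-1/q}\asymp k$.

The set $V=\theta^*+E_q(\varrho_1)$ contains an $\varepsilon$-net, in the $\ell_2$ norm, with at most $\exp\{C_q(\varrho_1/\varepsilon)^{1/q}\}$ points [Kolmogorov and Tikhomirov (1961)]. Fix $\varrho_1\le\varrho$ so small that this is at most $e^{\lambda k/4}$ for large $n$. For large $n$ we also have $\pi(V)\ge e^{-\lambda k/4}$. Some point $\theta_0$ of the net then satisfies (3.1).

Choose signs $\xi$ for which the bound of Lemma 3.1 holds without averaging. Set
$$\theta_n=\theta_0+(\lambda/n)^{1/2}\xi,\qquad h_n=k^{-s-1/2}\xi,\qquad\Delta_n=k^{1/2-s}(\lambda/n)^{1/2}.$$
Then $\|\theta_n-\theta^*\|_q\le2\varrho$, $\|h_n\|_s\le1$ and $\Delta_n\asymp r_n$. Since $\langle h_n,\theta'-\theta_n\rangle+\Delta_n=\langle h_n,\theta'-\theta_0\rangle$, (3.2) follows. □

Thus the posterior is concentrated around a wrong value. Its expected mass at or above the true value is at most $\eta$. The equal-tailed credible interval of level $1-\gamma$ consequently has coverage at most $2\eta/\gamma$.

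COROLLARY 3.1. *If $\pi(\|\theta\|_q<B)>0$, then*
$$\liminf_{n\to\infty}\ r_n^{-2}\sup_{h\in E_s(1)}\ \sup_{\theta\in E_q(B)}R(h,\theta)>0. \tag{3.3}$$
*Moreover, if $0<t_n=o(r_n)$, there is a fixed $h\in E_s$ with*
$$\limsup_{n\to\infty}\ t_n^{-2}\sup_{\theta\in E_q(B)}R(h,\theta)=\infty .$$

PROOF. By (3.2) the absolute bias of $T_{h_n}$ is at least $(1-\eta)\Delta_n$, which gives (3.3). By (2.3), each map $h\mapsto t_n^{-1}\sup_\theta R(h,\theta)^{1/2}$ is a continuous seminorm on $E_s$. Apply the uniform boundedness principle. □

REMARK. The prior may depend on $n$. Suppose it satisfies the usual prior mass condition at one point, that is,
$$\pi_n(\|\theta-\theta_{0n}\|\le\varepsilon_n)\ge e^{-n\varepsilon_n^2},\qquad\varepsilon_n\asymp n^{-q/(2q+1)},$$
with $\|\theta_{0n}\|_q$ bounded. Lemma 3.1 with $k=\lceil2n\varepsilon_n^2/\lambda\rceil$ then gives (3.2) on a sufficiently large ball.

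For priors that charge all balls, such as Zhao's mixtures, the parameter can be fixed as well. The use of category here follows Freedman (1965).

THEOREM 3.2. *Suppose $\pi$ gives positive mass to every open ball of $E_q$, and let $0<t_n=o(r_n)$. For a residual set of $(\theta,h)\in E_q\times E_s$, the quantity*
$$\Gamma_n(\theta,h)=\mathbb P_\theta\big(|\langle h,\theta'-\theta\rangle|\le t_n\big)+P_\theta\big(|T_h-\langle h,\theta\rangle|\le t_n\big)$$
*has $\liminf_n\Gamma_n(\theta,h)=0$.*

PROOF. The law $\mathbb P_\theta$ is continuous in total variation, and both errors are continuous in probability as functions of $(\theta,h)$. So $\Gamma_n$ is upper semicontinuous and $O_l=\bigcup_{n\ge l}\{\Gamma_n<1/l\}$ is open. It suffices to show that $O_l$ is dense.

Take a nonempty open $U\subset E_q$, a point $h^*\in E_s$ and $\varrho>0$. Apply Theorem 3.1 with $\eta=1/(8l)$. By the Markov and Jensen inequalities, each of the two errors associated with $h_n$ has absolute value at least $\Delta_n/2$, except with probability $2\eta$.

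Let $W$ be uniform on $(0,\varrho)$ and independent of everything else. For real $e,e'$ with $|e'|\ge\Delta_n/2$ we have $P(|e+We'|\le t_n)\le4t_n/(\varrho\Delta_n)$. Hence
$$E\,\Gamma_n(\theta_n,h^*+Wh_n)\le4\eta+\frac{8t_n}{\varrho\Delta_n}<\frac1l$$
for large $n$. So $O_l$ meets $U\times(h^*+E_s(\varrho))$. □

**4. Compound priors.** We now construct a prior that attains (3.3). Let $\omega_0,\omega_1,\dots$ be independent standard exponential variables. Given $\omega$, let the $\theta_i$ be independent $N(0,\tau_i^2)$, where
$$\tau_i^2=\frac1i\sum_{j:\,2^j\ge i}2^{-j(2q+1)}\omega_j .$$
Call the resulting prior $G$. Since $E\tau_i^2\le2i^{-2q-2}$, we have $G(E_q)=1$.

THEOREM 4.1. *For the prior $G$ and every $B<\infty$, the following hold uniformly in $\theta\in E_q(B)$.*

(a) *For $0\le s\le1/2$, $\sup_{h\in E_s(1)}R(h,\theta)=O(r_n^2)$.*

(b) *The posterior mean satisfies $E_\theta\|\hat\theta-\theta\|^2=O(n^{-2q/(2q+1)})$.*

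(c) *For each nonzero $h\in E_{1/2}$, $nR(h,\theta)\to\|h\|^2$. The expected total variation distance between the posterior law of $\sqrt n\langle h,\theta'-Y\rangle$ and $N(0,\|h\|^2)$ tends to zero.*

PROOF. Let $\mathbb E_\theta$ now include the posterior draw of $\omega$. Inequality (2.2) remains valid for functions of $\omega$. Put
$$y=\sqrt n\,Y,\quad\mu=\sqrt n\,\theta,\quad x_i=n\tau_i^2,\quad a_i=\frac1{1+x_i},\quad\sigma_j=n2^{-j(2q+1)} .$$
Given $(Y,\omega)$, the $\sqrt n\,\theta_i'$ are independent $N((1-a_i)y_i,1-a_i)$. The sequence $ix_i$ is nonincreasing, so $a_i$ is nondecreasing. Let $K=2^J$ be the least power of two with $K^{2q+1}\ge n$. Then $2^{-2q-1}<\sigma_J\le1$.

(a) The log likelihood of $\omega$ is $\ell=\frac12\sum\{(1-a_i)y_i^2+\log a_i\}$, and
$$\frac{\partial\ell}{\partial\omega_j}=\frac{\sigma_j}2\sum_{i\le2^j}\frac{a_i^2y_i^2-a_i}{i}. \tag{4.1}$$
Given $Y$ and the other coordinates of $\omega$, the density of $\omega_j$ is proportional to $e^{\ell-\omega_j}$. As a function of $\omega_j$, $\ell$ is bounded above and has bounded derivative. Hence
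$$\int_0^\infty\Big(\frac{\partial\ell}{\partial\omega_j}-1\Big)e^{\ell-\omega_j}\,d\omega_j=-e^{\ell}\big|_{\omega_j=0}\le0,$$
and so
$$E\Big(\sum_{i\le2^j}\frac{a_i^2y_i^2-a_i}i\ \Big|\ Y\Big)\le\frac2{\sigma_j}. \tag{4.2}$$

Let $l$ be the number of indices with $x_i\ge1$. Then $ix_i\ge l$ for $i\le l$, and $ix_i\le l+1$ for $i>l$. Since $a_i(1-a_i)\le\min(x_i,1/x_i)$,
$$\sum_i\frac{a_i(1-a_i)}i\le1+\sum_{i>l}\frac{l+1}{i^2}\le3. \tag{4.3}$$

Now use the identity
$$\tfrac12a_i^2\mu_i^2=(a_i^2y_i^2-a_i)+a_i(1-a_i)+a_i^2\big(1-z_i^2-2\mu_iz_i-\tfrac12\mu_i^2\big).$$
Divide by $i$ and sum over $i\le K$. The expectations of the three resulting sums are bounded above by (4.2) with $j=J$, by (4.3) and by Lemma A1(ii). Thus $\mathbb E_\theta\sum_{i\le K}a_i^2\mu_i^2/i\le C$, where $C$ depends only on $q$. For $0\le s\le1/2$ it follows that
$$\mathbb E_\theta\sum_ia_i^2\theta_i^2i^{-2s}\le CK^{1-2s}/n+B^2K^{-2q-2s}=O(r_n^2). \tag{4.4}$$

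Finally,
$$T_h-\langle h,\theta\rangle=E\Big(-\sum a_ih_i\theta_i+n^{-1/2}\sum(1-a_i)h_iz_i\ \Big|\ Y\Big).$$
Apply the Cauchy–Schwarz inequality and (4.4) to the first sum, and Lemma A1(i) to the second. This proves (a).

(b) By (4.4) with $s=0$, it suffices to show $\mathbb E_\theta\sum(1-a_i)^2z_i^2=O(K)$. Since $(1-a_i)^2\le x_i$, Lemma A1(iii) bounds this expectation by $K+4+2\mathbb E_\theta\sum_{i>K}x_i$. Also
$$\sum_{i>K}x_i\le\sum_{j>J}w_j\omega_j,\qquad w_j=(j-J)2^{-(j-J)}\le\tfrac12 .$$
By (2.2), the expectation of the right side is at most $D(\theta)-\sum\log(1-w_j)\le D(\theta)+4$.

It remains to show $D(\theta)=O(K)$. The event $\Omega=\{2^j\le\omega_j\le2^j+1\text{ for all }j\le J\}$ has prior probability at least $e^{-4K}$. By convexity and the formula for the divergence between normal laws,
$$D(\theta)\le4K+\tfrac12E_G\Big(\sum\{a_i\mu_i^2+\log(1+x_i)\}\ \Big|\ \Omega\Big).$$
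On $\Omega$ we have $x_i\ge4^{-q}ni^{-2q-1}$ for $i\le K$, so $\sum a_i\mu_i^2\le(4^q+1)B^2K$. For all $i$ we have $E_G(x_i\mid\Omega)\le C_q(K/i)^{2q+1}$. By concavity the logarithms also contribute $O(K)$.

(c) Let $j<J$, so that $\sigma_j>1$. By (4.1), the conditional log density of $\sigma_j\omega_j$, given $Y$ and the other coordinates, has derivative at least $-(j+2)$. This conditional law therefore stochastically dominates the exponential law with rate $j+2$. Conditioning successively gives, for $v>0$,
$$E(e^{-vx_i}\mid Y)\le\prod_{j<J,\ 2^j\ge i}\Big(1+\frac v{i(j+2)}\Big)^{-1}\longrightarrow0 .$$
Since $a_i=\int_0^\infty e^{-v(1+x_i)}dv$, we get $\mathbb E_\theta a_i\to0$ uniformly in $\theta$ for each $i$. Then (4.2), with $j$ fixed, gives $\mathbb E_\theta a_i^2y_i^2\to0$ uniformly as well.

Let $V_n(h)=\sup_{\theta\in E_q(B)}\mathbb E_\theta(\sum a_ih_iy_i)^2$. By (4.4) with $s=1/2$ and Lemma A1(i), $V_n(h)\le C'\|h\|_{1/2}^2$ for all $n$. The seminorms $V_n^{1/2}$ tend to zero on finite sequences, and hence on all of $E_{1/2}$. By dominated convergence, $\sup_\theta\mathbb E_\theta\sum a_ih_i^2\to0$. Given $(Y,\omega)$,
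$$\sqrt n\langle h,\theta'-Y\rangle\sim N\Big(-\sum a_ih_iy_i,\ \|h\|^2-\sum a_ih_i^2\Big).$$
Both assertions follow. □

Combining Theorem 4.1 with Corollary 3.1 gives the threshold.

COROLLARY 4.1. *There is a prior with $\pi(E_q)>0$ such that $\sup_{\theta\in E_q(B)}R(h,\theta)=O(1/n)$ for every $h\in E_s$ and every $B$ if and only if $s\ge1/2$.*

REMARK. Zhao's argument shows that no centered Gaussian prior on $E_q$ attains the endpoint. Let $\Sigma$ be its covariance and $e_i$ the $i$th unit vector. At $\theta=i^{-q}e_i$ and $h=i^{-1/2}e_i$, the absolute bias is at least $i^{-q-1/2}/(1+n\Sigma_{ii})$. If this is at most $Cn^{-1/2}$ for all $i$ and $n$, the choice $n=\lceil4C^2i^{2q+1}\rceil$ gives $\Sigma_{ii}\ge1/n$. Then $\sum i^{2q}\Sigma_{ii}=\infty$, which is impossible for a prior on $E_q$.

**5. Missing data and treatment effects.** Let $(X_i,A_i,Y_i)$, $i\le n$, be i.i.d. The covariate $X\in[0,1]^d$ has law $F$, with density bounded away from zero and infinity. The variables $A$ and $Y$ are binary, and $p(x)=P(A=1\mid X=x)$ is the propensity score. We consider two models.

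In the *missing data model*, $P(Y=1\mid X,A)=b(X)$, the outcome is observed only if $A=1$, and the target is $\psi=\int b\,dF$. In the *treatment model*, $P(Y=1\mid X,A)=b(X,A)$, the outcome is always observed, and $\psi=\int\{b(x,1)-b(x,0)\}\,dF(x)$.

Write $f=\operatorname{logit}b$. Let $|\cdot|_\beta$ be the norm of $C^\beta[0,1]^d$, maximized over the two arms in the treatment model.

The prior $\Pi$ is the law of any jointly measurable random function $b$ with values in $[0,1]$, for which the events below are measurable. The two arms may be dependent. Either $p$ is known and $\Pi$ does not depend on it, or $p$ has an independent prior. In both cases the posterior mean $\hat b_n$ does not involve $p$. Consider
$$\hat\psi^{(0)}_n=\int\hat b_n\,dF,\qquad\hat\psi^{(1)}_n=\frac1n\sum_{i\le n}\{A_iY_i+(1-A_i)\hat b_n(X_i)\},$$
$$\hat\psi^{(2)}_n=\int\{\hat b_n(x,1)-\hat b_n(x,0)\}\,dF(x).$$
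The first and third are the Bayes estimators in the two models when $F$ is known. The second is the Bayesian imputation estimator for missing data, which needs no model for $F$.

THEOREM 5.1. *Let $0<\alpha<\beta$ and $M<\infty$, and let $p^*:[0,1]^d\to(0,1)$ be infinitely differentiable. There is a constant $C$, not depending on the prior, with the following property. Suppose*
$$\Pi(|f-f^*|_\beta\le\varrho)>0,\qquad\varrho>0,\quad|f^*|_\beta+\varrho\le M .$$
*For any $\varrho'>0$ let*
$$\mathcal N=\{(f,p):|f-f^*|_\beta\le C\varrho,\ |1/p-1/p^*|_\alpha\le\varrho'\}.$$
*Then, for $\kappa=0,1$,*
$$\liminf_{n\to\infty}\ n^{(\alpha+\beta)/(2\beta+d)}\sup_{\mathcal N}\big|E\hat\psi_n^{(\kappa)}-\psi\big|>0. \tag{5.1}$$
*For $\kappa=2$ the same holds with $\limsup$ in place of $\liminf$.*

Taking $f^*=0$ and $\varrho$ large covers every prior with $\Pi(f\in C^\beta)>0$. The exponent in (5.1) is below $1/2$ whenever $\alpha<d/2$. The propensity scores may be taken arbitrarily close to the constant $1/2$.

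The loss is not inherent in the problem. For instance, in the missing data model let $d=1$ and $\beta>1/2$. Average the observed outcomes within each of about $n/\log^2n$ equal cells, and weight the cells by $F$. This estimator ignores $p$ and has mean squared error $O(1/n)$ on $\mathcal N$.

The proof treats bias as a derivative of the divergence $D$. In the normal case this is an averaged form of the formula for Bayes estimators in Brown (1971). Small bias prevents $D$ from increasing along the least favorable direction $1/p$. A rough propensity score supplies so many such directions that $D$ must increase along some of them.

We use one notation for both models. Let $(\mathcal W,\nu)$ be a finite measure space. Each of $N$ independent observations is either blank or a pair $(w,y)$. Here $w$ has subprobability density $u$, and $y$ is Bernoulli with mean $b(w)$. Let $L_N(b)$ be the product of the Bernoulli likelihoods, and put
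$$Z_N=\int L_N\,d\Pi,\qquad D(b,u)=E_{b,u}\log\{L_N(b)/Z_N\}.$$
Thus $D(b,u)$ is the divergence of the true law from the Bayes marginal having the same $u$. Under the hypothesis of the theorem, $\log Z_N$ is bounded for each $N$.

LEMMA 5.1. *Let $(b_t,u_t)$ be continuously differentiable in the supremum norm, with $b_t$ bounded away from $0$ and $1$. If $\operatorname{logit}b_t=f+ta$ and $\dot u_t\le-|a|u_t$, then*
$$\frac d{dt}D(b_t,u_t)\le N\int a\,u_t\,(b_t-E\hat b_{N-1})\,d\nu. \tag{5.2}$$
*Also, for fixed $b$ bounded away from $0$ and $1$, $D(b,u)$ is nondecreasing in $u$.*

PROOF. Consider any differentiable path and suppress $t$. Put $g_1=ub$, $g_0=u(1-b)$ and $\hat b=\hat b_{N-1}$. The derivative of
$$E\log L_N(b)=N\int\{g_1\log b+g_0\log(1-b)\}\,d\nu$$
is $N\int\{\dot g_1\log b+\dot g_0\log(1-b)\}\,d\nu$, because the terms containing $\dot b$ cancel.

The statistic $Z_N$ is symmetric and does not depend on $t$. The ratio $Z_N/Z_{N-1}$ equals $\hat b(w)$, $1-\hat b(w)$ or $1$ according as the last observation is $(w,1)$, $(w,0)$ or blank. Differentiate the product measure in $E\log Z_N$. The term $\log Z_{N-1}$ drops out, since the derivative of a probability measure has total mass zero. Hence
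$$\frac{dD}{dt}=N\,E\int\Big\{\dot g_1\log\frac b{\hat b}+\dot g_0\log\frac{1-b}{1-\hat b}\Big\}\,d\nu. \tag{5.3}$$
If $b$ is fixed and $\dot u\ge0$, the integrand is $\dot u$ times a Bernoulli divergence. This proves monotonicity.

On the path in the statement,
$$\dot g_1=b\{\dot u+ua(1-b)\}\le0,\qquad\dot g_0=(1-b)\{\dot u-uab\}\le0 .$$
Apply $\log x\ge1-1/x$ to both logarithms in (5.3). The integrand is then at most $ua(b-\hat b)$. □

PROOF OF THEOREM 5.1. (i) *The starting point.* Define $\varepsilon$ by $N\varepsilon^2=(\varrho/\varepsilon)^{d/\beta}$. Every subset of a $C^\beta$ ball of radius $\varrho$ contains a supremum norm $\varepsilon$-net whose log cardinality is at most a constant times $(\varrho/\varepsilon)^{d/\beta}$ [Kolmogorov and Tikhomirov (1961)]. So for large $N$ there is an $f_0$ with $|f_0-f^*|_\beta\le\varrho$ and
$$-\log\Pi(\|f-f_0\|_\infty\le\varepsilon)\le(C_0-1)N\varepsilon^2, \tag{5.4}$$
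where $C_0$ depends only on $\beta$ and $d$. Bernoulli laws whose logits differ by at most $\varepsilon$ have divergence at most $\varepsilon^2/8$. As in (2.1), with $\operatorname{logit}b_0=f_0$,
$$D(b_0,u)\le C_0N\varepsilon^2\quad\text{for every }u. \tag{5.5}$$

(ii) *The perturbation.* We use bumps with random signs, as in Robins et al. (2009). Split $[0,1]^d$ into $k=m^d$ equal cubes. Fix a nonzero smooth $\varphi$ with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\varphi_j$ be its copy on the $j$th cube, with the same height. For $\xi\in\{-1,1\}^k$ put $\varphi_\xi=\sum\xi_j\varphi_j$. Then $|\varphi_\xi|_\gamma\le C_\gamma m^\gamma$ for all $\gamma>0$.

Let $u_*=\frac12\min_x\min\{p^*(x),1-p^*(x)\}$, and let $c_1$ be the constant of Lemma A2. Take the least $m$ with $c_1k\ge2C_0N\varepsilon^2$, and put
$$\delta=(k/N)^{1/2},\qquad\eta=c_2m^{-\alpha},\qquad t_1=\delta/\eta ,$$
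where $c_2>0$ is a small constant depending on $\varrho'$. Then
$$m\asymp N^{1/(2\beta+d)},\qquad\delta m^\beta\le C_1\varrho,\qquad\delta\eta\asymp N^{-(\alpha+\beta)/(2\beta+d)},$$
with $C_1$ independent of $\Pi$, $\varrho$ and $\varrho'$. Since $\alpha<\beta$, $t_1\to0$.

(iii) *Missing data.* Take $\nu=F$, $u=p$ and $N=n+1-\kappa$. For $\kappa=0,1$,
$$E\hat\psi_n^{(\kappa)}-\psi=\int(1-\kappa p)(E\hat b_{N-1}-b)\,dF. \tag{5.6}$$
For $\kappa=1$ this holds because a unit with $A_i=0$ does not affect the posterior.

For $0\le t\le t_1$ define
$$a=1/p^*-\kappa+\eta\varphi_\xi,\qquad f_t=f_0+ta,\qquad1/p_t=\kappa+e^{t/u_*}a .$$
For large $N$, uniformly in $\xi$ and $t$, we have $a>0$, $u_*\le p_t<1$ and $\|f_t\|_\infty\le M+1$. Moreover
$$|f_t-f^*|_\beta\le\varrho+O(t_1)+C_\beta\delta m^\beta,\qquad|1/p_t-1/p^*|_\alpha\le O(t_1)+2C_\alpha c_2 .$$
So the path lies in $\mathcal N$ for suitable $C$ and $c_2$.

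We have
$$\dot p_t=-u_*^{-1}e^{t/u_*}ap_t^2\le-ap_t,\qquad ap_t=e^{-t/u_*}(1-\kappa p_t).$$
Let $S_n$ be the supremum in (5.1). Lemma 5.1 and (5.6) give $dD/dt\le NS_n$. By (5.5),
$$D(b_{t_1},p_{t_1})\le c_1k/2+Nt_1S_n\quad\text{for every }\xi .$$
But $f_{t_1}=f_0+t_1(1/p^*-\kappa)+\delta\varphi_\xi$. By Lemma A2 the average of the left side over $\xi$ is at least $c_1k$. Hence
$$S_n\ge\frac{c_1k}{2Nt_1}=\frac{c_1}2\,\delta\eta ,$$
which proves (5.1).

(iv) *Treatment effects.* Let $\nu$ be the product of $F$ and counting measure on $\{0,1\}$. Now keep $p$ fixed along the path, with $1/p=1/p^*+\eta\varphi_\xi$. Put
$$a(x,1)=\frac1{p(x)},\qquad a(x,0)=-\frac1{1-p(x)},\qquad f_t=f_0+ta,$$
$$u_t(x,1)=e^{-t/u_*}p(x),\qquad u_t(x,0)=e^{-t/u_*}(1-p(x)).$$
For large $N$ we have $u_t\ge u_*$, $\dot u_t\le-|a|u_t$ and $\|f_t\|_\infty\le M+1$ on $[0,t_1]$. Each component of $a$ is a smooth function of $(x,\eta\varphi_\xi(x))$, so the chain rule gives $|a|_\beta=O(1+\eta m^\beta)$. Thus $(f_t,p)\in\mathcal N$ for suitable $C$.

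The nonblank observations among the first $N-1$ form a sample from the treatment model. Its size $n'$ is binomial with parameters $N-1$ and $e^{-t/u_*}$. The right side of (5.2) is therefore $-Ne^{-t/u_*}$ times the average over $n'$ of the bias of $\hat\psi_{n'}^{(2)}$. This bias is at most $2$ in absolute value, and $P(n'<N/2)$ is exponentially small because $t_1\to0$.

On the treated arm, $f_{t_1}=f_0+t_1/p^*+\delta\varphi_\xi$, so Lemma A2 again applies. Integrating as in (iii) gives $\max_{N/2\le n\le N}S_n\ge c_1\delta\eta/4$ for large $N$. □

The failure also occurs at fixed distributions. Let $c^\gamma$ be the closure of the smooth functions in $C^\gamma$.

COROLLARY 5.1. *Let $0<\alpha<\beta$, and suppose the prior law of $f$ gives positive mass to every open ball of $c^\beta$. For a residual set of pairs $(f,1/p)$ in $c^\beta\times\{g\in c^\alpha:g>1\}$,*
$$\limsup_{n\to\infty}n^\gamma\big|E\hat\psi_n^{(\kappa)}-\psi\big|=\infty\quad\text{for every }\gamma>\frac{\alpha+\beta}{2\beta+d}.$$

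PROOF. For each $n$ the bias is continuous in $(f,1/p)$. So the set on which $n^\gamma$ times its absolute value exceeds $l$ for some $n\ge l$ is open. In step (i) we may take $f_0\in c^\beta$, and then all the paths stay in the stated spaces. Theorem 5.1, with $\varrho$ and $\varrho'$ small, shows that the set is dense. Intersect over integers $l$ and rational $\gamma$. □

REMARK (Priors depending on $n$). The prior enters only through (5.4). For $\kappa=0,1$ the theorem therefore holds for any sequence $\Pi_n$ satisfying (5.4) at some $f_0$ in the ball, with $C$ then depending on $C_0$.

REMARK (Bayesian bootstrap). If $F$ is modelled by the Bayesian bootstrap, the posterior mean in the missing data model is $n^{-1}\sum\hat b_n(X_i)$. Let $\hat b$ and $v$ be the pointwise posterior mean and variance from $n-1$ observations. Conditioning on the last observation shows that the bias exceeds that of $\hat\psi^{(0)}_{n-1}$ by
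$$E\int p\,\frac v{\hat b(1-\hat b)}\,(b-\hat b)\,dF .$$
Here $v\le\hat b(1-\hat b)$, and $b$ is bounded away from $0$ and $1$ on $\mathcal N$. So the integrand is at most a constant times $v+(\hat b-b)^2$ in absolute value. Thus (5.1) holds for this estimator too if $E\int\{v+(\hat b-b)^2\}\,dF$ is within a logarithmic factor of the minimax rate $n^{-2\beta/(2\beta+d)}$, uniformly on $\mathcal N$.

Theorem 5.1 concerns bias, and hence mean squared error. Unlike Theorem 3.1, it makes no assertion about coverage. We have not proved a matching upper bound in these sampling models, and the range $\beta\le\alpha<d/2$ is not covered.

## APPENDIX

The first lemma, used in Theorem 4.1, is the standard treatment of monotone weights; compare Kneip (1994). The second, used in Theorem 5.1, is an information bound of Assouad type.

LEMMA A1. *Let the $z_i$ be independent $N(0,1)$. Let $(w_i)$ be a random monotone sequence in $[0,1]$, which may depend on $z$.*

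(i) *For $h\in\ell_2$, $E(\sum w_ih_iz_i)^2\le16\|h\|^2$.*

(ii) *If $w$ is nondecreasing, then for any constants $\mu_i$,*
$$E\sum_{i\le K}w_i\big(1-z_i^2-2\mu_iz_i-\tfrac12\mu_i^2\big)/i\le8 .$$

(iii) *If $w$ is nonincreasing, then $E\sum_{i>K}w_iz_i^2\le2E\sum_{i>K}w_i+4$.*

PROOF. Since $w_i=\int_0^11\{w_i>t\}\,dt$, a weighted sum is an average of sums over initial segments or over terminal segments. We also use the following consequence of the maximal inequality: if $e^{S_l/4}$ is a supermartingale starting at $1$, then $P(\sup S_l>t)\le e^{-t/4}$, and so $E\sup S_l\le4$.

(i) The absolute value of the sum is at most $2\sup_l|\sum_{i\le l}h_iz_i|$. Apply Doob's inequality.

(ii) By Doob's inequality, $E\max_l|\sum_{i=l}^K(1-z_i^2)/i|\le2(2\sum i^{-2})^{1/2}<4$. Also
$$E\exp\Big\{\frac{-2\mu_iz_i-\mu_i^2/2}{4i}\Big\}=\exp\Big\{\frac{\mu_i^2}8\big(i^{-2}-i^{-1}\big)\Big\}\le1 .$$
Summing downward from $K$, the remaining terms contribute at most $4$.

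(iii) We have $Ee^{(z_i^2-2)/4}=(2/e)^{1/2}<1$, so $E\sup_l\sum_{K<i\le l}(z_i^2-2)\le4$. □

LEMMA A2. *In the notation of Section 5, let $N\delta^2=k$. Suppose $u_\xi\ge u_*>0$ and $|\operatorname{logit}b_\xi|\le M+1$. Suppose also that $\operatorname{logit}b_\xi=g+\delta\varphi_\xi$, where $g$ does not depend on $\xi$; in the treatment model this is required only on the treated arm. Then*
$$2^{-k}\sum_\xi D(b_\xi,u_\xi)\ge c_1k ,$$
*where $c_1>0$ depends only on $M$, $u_*$, $F$ and $\varphi$.*

PROOF. By the monotonicity in Lemma 5.1, we may replace each $u_\xi$ by the constant $u_*$. The Bayes marginal then does not depend on $\xi$. For uniform $\xi$, the average divergence is therefore at least the mutual information $I(\xi;\text{data})$. Since the signs are independent, this is at least $\sum_jI(\xi_j;\text{data})$.

Fix $j$. Blank every observation outside the $j$th cube, and every untreated observation. What remains is an i.i.d. sample from a law $Q_+$ or $Q_-$ determined by $\xi_j$ alone. The two logits differ by $2\delta\varphi_j$, so for some $c>0$,
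$$\int\big(\sqrt{dQ_+}-\sqrt{dQ_-}\big)^2\ge2c\,\delta^2/k=2c/N .$$
The Hellinger affinity of $Q_+^N$ and $Q_-^N$ is thus at most $e^{-c}$.

Let $\bar Q$ be the average of these two laws. Using $\mathrm{KL}(P,\bar Q)\ge\int(\sqrt{dP}-\sqrt{d\bar Q})^2$ and the triangle inequality,
$$I(\xi_j;\text{data})\ge\tfrac12\mathrm{KL}(Q_+^N,\bar Q)+\tfrac12\mathrm{KL}(Q_-^N,\bar Q)\ge\tfrac12(1-e^{-c}).\qquad\square$$
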